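# Proofs of Contradiction without Conjunct Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often the rule A ⊣⊢ A ∧ A (= ∧I) is needed in Lampert's calculus for negation normal forms of pure first-order logic, when the rules may be applied in any order. One application suffices for every contradictory sentence, and none is needed if the sentence contains ∨. The reason is that ∧I is derivable from the laws for generating normal forms in every formula that contains both ∧ and ∨. Next, the 2048 subcalculi obtained by adding any selection of eleven directed rules to a fixed basis are classified by completeness and by decidability. Without ∧I, refutability is undecidable iff both distributive laws may be used for multiplying out. Finally, it is shown that the number of alternations between these two laws takes over the role of ∧I, each alternation being worth one exponential.

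## 1. Introduction

**Definition 1.1.** A *negation normal form* (NNF) is a formula built from literals with ∧, ∨, ∀ and ∃. It is *mixed* if both ∧ and ∨ occur in it.

All formulae in this paper are NNFs of pure first-order logic. They contain no identity, names or function symbols. I also assume that they contain no vacuous quantifiers.

Lampert (2017) refutes such formulae using the usual laws for generating normal forms, universal quantifier elimination and the rule A ⊣⊢ A ∧ A (= ∧I). He regards ∧I as the only source of growth in this *NNF-calculus*. He shows that Herbrand formulae, that is, quantified conjunctions of literals, need ∧I at most once. They do not need it at all if one adds a rule ∃M for splitting existential quantifiers. In section 14, he holds that ∧I is indispensable in general and asks how the minimal number of its applications can be computed. His aim is to obtain further decision procedures.

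There is good precedent for this view. Sequent calculi without contraction are decidable; cf. Grishin (1982) and Ketonen & Weyhrauch (1984). The complete calculi of Herbrand (1930) and Craig (1957) contain ∧I or its dual. Brünnler (2006) confines contraction to atoms, but retains it there.

I answer Lampert's question for the NNF-calculus and all of pure first-order logic.

**Theorem 1.2.** *Let φ be a contradictory sentence.*

1. *If φ contains ∨, it can be refuted in the NNF-calculus with neither ∧I nor ∃M.*
2. *Otherwise, it can be refuted without ∃M by applying ∧I at most once, and it is decidable whether this application is needed. If ∃M is admitted, it is never needed.*

Hence even the best possible bound on ∧I yields no decision procedure. The next theorem locates the source of undecidability. DIS1 and DIS2 are the two distributive laws, used for multiplying out. PN9 distributes ∀ over ∧, and PN10 distributes ∃ over ∨. Section 2 specifies the basic rules, which are always available.

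**Theorem 1.3.** *Let S be any subset of the eleven rules ∧I, DIS1, DIS2, PN9, PN10, their five inverses, and ∃M. Consider the calculus consisting of S and the basic rules.*

1. *It refutes all contradictory sentences iff S contains ∧I or all of DIS1, DIS2, PN9, ∃M.*
2. *It refutes all contradictory sentences containing ∨ iff S contains ∧I, or contains DIS1, DIS2, PN9 and at least one of PN10, ∃M.*
3. *Its refutability problem is undecidable iff S contains ∧I or both DIS1 and DIS2.*

These theorems concern the calculus itself. Lampert's proof strategy prescribes a particular order of steps, and I do not claim that ∧I is dispensable within that order. Theorem 8.3 shows, however, that no complete strategy has computable bounds on both the applications of ∧I and the alternations between the distributive laws.

With truth constants, it is easy to obtain ∧I from distribution: multiply out A ∨ (⊥ ∧ ⊥). Huntington (1904) already derived idempotence using constants and complements. The NNF-calculus has no constants, no absorption law, no weakening and no rule for introducing tautologies. In Płonka's (1967) study of the two distributive laws without absorption, idempotence is an axiom.

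I specify the calculus in section 2 and derive ∧I in section 3. Sections 4 and 5 establish the bounds of Theorem 1.2. Section 6 dispenses with the inverse rules, and section 7 completes the proofs of both theorems. Section 8 counts alternations, and section 9 considers the questions that remain.

## 2. NNF-Calculus

This section fixes the rules, following Lampert (2017), sections 3, 5 and 6. They may be applied at any depth of a formula.

The *basic rules* are:

- the associative and commutative laws for ∧ and ∨;
- renaming of bound variables and exchange of adjacent quantifiers of the same kind;
- Qv(A ∘ B) ⊣⊢ A ∘ QvB, where Q is ∀ or ∃, ∘ is ∧ or ∨, and v is not free in A (PN1–PN8);
- ∀E: if ∀x lies in the scope of ∃y, delete ∀x and replace x with y. Alternatively, replace x with a new variable y₀ and prefix ∃y₀ to the sentence. Bound variables are first renamed apart.

The remaining rules are given in Table 1. In its last three lines, v is free in both A and B.

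| Rule | Name |
|---|---|
| A ⊣⊢ A ∧ A | ∧I |
| A ∧ (B ∨ C) ⊣⊢ (A ∧ B) ∨ (A ∧ C) | DIS1 |
| A ∨ (B ∧ C) ⊣⊢ (A ∨ B) ∧ (A ∨ C) | DIS2 |
| ∀v(A ∧ B) ⊣⊢ ∀vA ∧ ∀vB | PN9 |
| ∃v(A ∨ B) ⊣⊢ ∃vA ∨ ∃vB | PN10 |
| ∃v(A ∧ B) ⊢ ∃vA ∧ ∃vB | ∃M |

*Table 1: Optional Rules*

A name denotes the direction from left to right. The other direction is the *inverse*. The NNF-calculus comprises all these rules except ∃M, which is Lampert's optional addition. Every rule is sound, and none creates a vacuous quantifier.

**Definition 2.1.** An *explicit contradiction* is a sentence without universal quantifiers whose matrix, in prenex form, is truth-functionally inconsistent. A *refutation* of φ is a derivation of an explicit contradiction from φ.

A sentence without ∧ is satisfiable, since it suffices to make one of its literals true everywhere. Thus every contradictory sentence containing ∨ is mixed.

In calculations, I write AB for A ∧ B and A + B for A ∨ B. Accordingly, Aⁿ is an n-fold conjunction and nA is an n-fold disjunction.

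## 3. Deriving ∧I

This section shows that ∧I and its inverse are derived rules for mixed formulae.

In this section, A = B means that A and B are interderivable by the equivalence rules other than ∧I and its inverse. These rules are invariant under exchanging ∧ with ∨ and ∀ with ∃. Hence every equation has a dual. By DIS1 and its inverse, one may calculate as with polynomials with positive integer coefficients. DIS2 adds the law a + bc = (a + b)(a + c).

**Theorem 3.1.** *x(y + z) = x²(y + z) for all formulae x, y, z.*

*Proof.* DIS2 gives x + x² = (2x)(2x) = 4x². Therefore x + 2x² = 5x². It also gives

x + 2x² = x + (2x)x = (3x)(2x) = 6x².

Thus all formulae mx² with m ≥ 5 are equal. Call their common value p.

Repeated use of DIS2 gives x² + x² = (2x)⁴ = 16x⁴. Hence

p = 6x² = 48x⁴ = px².

Likewise, x² + x³ = (2x)⁶ = 64x⁶. On the other hand, x² + x³ = x(x + x²) = 4x³. Hence

px = 8x³ = 128x⁶ = px⁴ = p.

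Finally, DIS1 followed by DIS2 gives

a(b + c) = ab + ac = (2a)(a + b)(a + c)(b + c).  (1)

By (1), x(y + z) equals a product containing (2x)(x + y). By (1) again, (2x)(x + y) equals a product containing (4x)(3x) = 12x² = p. So x(y + z) = pw for some w, and

x²(y + z) = pxw = pw = x(y + z). ∎

**Theorem 3.2.** *Let K[ ] be a quantifier-free context with one hole in which both ∧ and ∨ occur. Then K[x] = K[x²] = K[2x].*

*Proof.* By duality, it suffices to prove the first equation.

Suppose that the hole is a factor, and take the maximal product of which it is a factor. Either this product is a summand, or it is the whole context and one of its other factors is a sum. The case in which the hole is a summand is dual. After regrouping, x therefore lies in a subformula of one of the four forms on the left below. In each case Theorem 3.1 applies:

- x(y + z) = x²(y + z);
- xy + z = (x + z)(y + z) = (x + z)²(y + z) = x²y + z;
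- (x + y)z = xz + yz = x²z + yz = (x² + y)z, by the preceding line;
- x + yz = (x + y)(x + z) = (x + y)²(x + z)² = x² + yz. ∎

This is not yet enough, because the formula to be multiplied may contain all connectives of the sentence within the scope of its quantifiers.

**Definition 3.3.** A formula A is *idempotent* if A = A² = 2A. A* is the result of replacing every literal L in A with L(L + L).

**Theorem 3.4.** *A\* is idempotent for every A. If A is mixed, then A = A\*.*

*Proof.* The first claim is proved by induction on A.

For a literal, L* = 2L². The dual of Theorem 3.1 gives 2L² = 3L², and hence 2L* = 4L² = L*. Using this and Theorem 3.1,

(L*)² = 4L⁴ = 2L⁴ = L³(L + L) = L(L + L).

If B and C are idempotent, then (BC)² = B²C² = BC and 2(BC) = (2B)C = BC. The case B + C is dual.

Let B be idempotent, and let b be ∀vB. PN9 gives b = ∀v(BB) = b². As v is not free in b,

b = b² = ∀v(Bb) = ∀v((2B)b) = ∀v(B(2b)) = b(2b) = 2b² = 2b.

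The case ∃vB is dual and uses PN10.

For the second claim, pull all quantifiers of A outward by PN1–PN8. The matrix is mixed. By Theorem 3.2, each literal L can be changed into LL and then into L(L + L). This does not affect the conditions on variables in PN1–PN8, so the quantifiers can be moved back. ∎

**Theorem 3.5.** *Let φ and ψ be mixed. If ψ is derivable from φ in the NNF-calculus, then it is derivable with neither ∧I nor its inverse.*

*Proof.* Replace every formula A of the derivation with A*. Each step remains an instance of the same rule. Applications of ∧I and its inverse now concern idempotent formulae and can be replaced by Theorem 3.4. The same theorem gives φ = φ* and ψ* = ψ. ∎

**Example 3.6.** The sentence by which Lampert (2017), section 4, illustrates the need for ∧I has the form ∀x(A + B) · G, where x is not free in G. His refutation multiplies the first conjunct. Treating A, B and G as atoms in Theorem 3.2, one obtains this step as follows:

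∀x(A + B) · G = ∀x((A + B)G) = ∀x((A² + B)G) = ∀x((A + B)²G) = (∀x(A + B))² · G.

## 4. Following a List of Instances

This section isolates what a calculus must be able to multiply in order to find refutations.

The basic rules bring every sentence into a prenex form φ = Q₁v₁ … Qₙvₙ M. Let φᵢ(v₁, …, vᵢ) be the result of deleting its first i quantifiers.

**Definition 4.1.** An *instance list* for φ is a sequence θ₀ = φ, θ₁, …, θᵣ whose quantifier-free lines are jointly truth-functionally inconsistent. Every line after the first must be an instance B(a) of an earlier line QvB(v), its *parent*. If Q is ∃, then a is a new variable other than y₀. If Q is ∀, then a is y₀ or a variable introduced earlier.

A prenex sentence is contradictory iff it has an instance list. This form of Herbrand's theorem is the soundness and completeness of the 'main method' of Quine (1982).

**Definition 4.2.** A *copy* of M is a quantifier-free formula that contains exactly the same literals as M and is truth-functionally equivalent to it. A *family* for φ consists of sets V₀, …, Vₙ such that

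1. every member of Vₙ is a copy of M, and
2. every member of Vᵢ₋₁ is built with ∧ and ∨ from formulae QᵢvᵢB with B ∈ Vᵢ, called its *leaves*.

The family *splits* in a calculus if, for each i < n, every member of Vᵢ can be transformed without ∀E into a conjunction of two members of Vᵢ.

**Theorem 4.3.** *Let φ be contradictory, and let a family for φ split in a calculus containing the basic rules. Suppose that DIS1 is available or that all members of V₀, …, Vₙ₋₁ are single leaves. Then every member of V₀ has a refutation in which ∀E is applied only at the end.*

*Proof.* Fix an instance list θ₀, …, θᵣ. For j = 0, …, r, I derive a sentence Π(Γ₁ ∨ … ∨ Γₚ). Here Π is a quantifier prefix, and the *branches* Γ are conjunctions. Two records accompany this sentence:

- A substitution s fixes the existential variables of Π. It sends each universal variable of Π to y₀ or to an existential variable to its left.
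- Each branch has a map κ that fixes y₀ and sends the other free variables of θ₀, …, θⱼ to existential variables of Π.

The invariant is the following. For each line φᵢ(ā) among θ₀, …, θⱼ, every branch has a conjunct B(w̄) with B ∈ Vᵢ and s(w̄) = κ(ā). I call this conjunct the *representative* of the line.

For j = 0, take the given member of V₀ with empty Π. To pass to θⱼ₊₁, treat each branch as follows.

1. Split the representative of the parent of θⱼ₊₁ into B′ ∧ B″. Keep B′ as its representative.
2. By DIS1, multiply B″ out into a disjunction of conjunctions of leaves, and distribute the rest of the branch over it. The new branches inherit κ. If B″ is a single leaf, nothing need be done.
3. In each new branch, choose one of these leaves. Give its leading quantifier a fresh variable w, and move that quantifier to the end of Π by PN1–PN8. The remainder of the leaf represents θⱼ₊₁.
4. Let a be the variable used to form θⱼ₊₁. If the quantifier is existential, put κ(a) = w. If it is universal, put s(w) = κ(a).

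These steps preserve the invariant. After the last line, pull out all remaining quantifiers, and let s send the additional universal variables to y₀. Then carry out s by ∀E.

Each branch now contains copies of the κ-images of all quantifier-free lines. Substituting variables preserves truth-functional inconsistency. Hence the result is an explicit contradiction. ∎

The family Vᵢ = {φᵢ} splits by ∧I. Thus the basic rules and ∧I alone refute every contradictory sentence, which is essentially Lampert's completeness theorem. If the sentence contains ∨, all formulae in this refutation are mixed. Theorem 3.5 then removes ∧I. This proves Theorem 1.2(1).

## 5. Herbrand Formulae

This section treats sentences without ∨, to which no distributive law applies. The following bounds are due to Lampert (2017), sections 1 and 8. I give a proof that works on the whole sentence and shows which rules are used. Skolem terms serve only to find the derivation.

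**Theorem 5.1.** *A contradictory sentence without ∨ can be refuted by the basic rules and at most one application of ∧I. It can also be refuted by the basic rules, PN9 and ∃M.*

*Proof.* Let the prenex form be Q₁v₁ … Qₙvₙ M. Let tᵢ be vᵢ if Qᵢ is universal. Otherwise, let tᵢ be a new function symbol fᵢ applied to the universal variables to the left of vᵢ. Let tᵢ′ be the same term with primed variables.

By Herbrand's theorem, there are literals L and L′ in M and a substitution σ such that L(t̄)σ and L′(t̄′)σ are complementary. The values of σ are closed terms over the fᵢ and y₀. Call tᵢσ and tᵢ′σ the *values* of vᵢ and vᵢ′.

Let E be the set of values of the existential variables occurring in L(v̄) or L′(v̄′). Define g on closed terms by g(f(ū)) = f(g(ū)) if f(ū) ∈ E, and by g(u) = y₀ for u ∉ E. Replace σ with g ∘ σ.

The new value of each argument of the two literals is the g-image of its old value. So the literals remain complementary. Moreover, the value of every universal variable is now y₀ or the value of an existential variable occurring in L(v̄) or L′(v̄′).

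Let m be maximal such that vᵢ and vᵢ′ have the same value for all i ≤ m. Identify these pairs of variables, and derive

Q₁v₁ … Qₘvₘ (Qₘ₊₁vₘ₊₁ … Qₙvₙ M₁ ∧ Qₘ₊₁v′ₘ₊₁ … Qₙv′ₙ M₂),  (2)

where M₁ contains L(v̄), M₂ contains L′(v̄′), and vacuous quantifiers are omitted. One way to obtain (2) is to apply ∧I once. Another is to divide M into two conjuncts containing L and L′, respectively, and to distribute the quantifiers by PN9, ∃M and the basic rules.

Distinct existential variables in (2) have distinct values. For different indices, the values have different head symbols. For vᵢ and vᵢ′ with i > m, note that vₘ₊₁ must be universal. The differing values of vₘ₊₁ and v′ₘ₊₁ are therefore arguments of the two terms.

Now require each quantifier of (2) to precede those in its scope. Also require each existential variable to precede the universal variables with the same value. These requirements have no cycle. A cycle would have to use the second kind of requirement, and between two such uses it would pass from a universal variable to an existential variable in its scope. This strictly increases the size of the value.

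Pull out the quantifiers in an order meeting the requirements. By ∀E, replace each universal variable with y₀ or with the existential variable having its value. The two literals become complementary. ∎

## 6. Multiplying Out

Section 3 uses the distributive laws in both directions. This section shows that multiplying out suffices for refutation.

Multiplying out a conjunctive normal form (CNF) by DIS1 yields one disjunct for each way of choosing an occurrence of a literal from every clause. The conversion of a disjunctive normal form (DNF) by DIS2 is dual. Repetitions are never deleted.

**Algorithm 6.1.** Let M be mixed and quantifier-free.

1. Multiply M out into a CNF K₀.
2. Multiply K₀ out into a DNF, and this into a CNF K₁.
3. Multiply K₁ out into a DNF, and this into a CNF K₂.

**Theorem 6.2.** *K₂ is a conjunction of two mixed copies of M. Dually, M can be multiplied out into a disjunction of two mixed copies of M.*

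*Proof.* Multiplying out preserves mixedness. Hence K₀ has at least two clauses, and its DNF has at least two disjuncts. Derivations are preserved under substitution for literals, so I may treat all occurrences of literals in K₀ as distinct propositional variables.

Fix a clause c of K₀. Choose from each disjunct of the DNF of K₀ its literal from c. This yields a clause c₁ of K₁ with exactly the literals of c. Change the choice in one disjunct to a literal outside c. This yields another clause c₂ of K₁, which shares a literal L with c₁.

Now choose from each disjunct of the DNF of K₁ its occurrence from c₁. This yields a clause of K₂ with exactly the literals of c. Some disjunct takes L from both c₁ and c₂. Choosing there the occurrence from c₂ yields a second such clause.

For each c, put the first of these two clauses into M₁. Put all other clauses of K₂ into M₂. Both M₁ and M₂ imply K₀, follow from K₂ and contain all literals. Hence both are copies of M. Each has at least two clauses, and every clause of K₂ has at least two occurrences of literals. So both are mixed. ∎

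**Theorem 6.3.** *Every contradictory sentence containing ∨ can be refuted by the basic rules, DIS1, DIS2, PN9 and either one of ∃M and PN10.*

*Proof.* The matrix M of the prenex form φ is mixed. Let Vₙ be the set of its mixed copies. By Theorem 4.3, it suffices to extend Vₙ to a family that splits and has φ ∈ V₀.

If ∃M is available, let Vᵢ₋₁ consist of the single leaves QᵢvᵢB with B ∈ Vᵢ. Theorem 6.2 splits the matrix. PN9 and ∃M then distribute the quantifiers over the two conjuncts. This passage of a duplication through quantifiers is also the device behind Brünnler's (2006) reduction of contraction to atoms.

If PN10 is available, let Vᵢ₋₁ consist of all ∧,∨-combinations of such leaves. I prove by downward induction that every member of Vᵢ can be transformed into a conjunction, and also into a disjunction, of two members of Vᵢ. For i = n, this is Theorem 6.2.

Take a member of Vᵢ₋₁ and one of its leaves, say ∀vB. The existential case is dual. By the induction hypothesis, transform B into B₁B₂, and then B₁ into a + a′, with all parts in Vᵢ. Let b be ∀vB₂.

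PN9 and the basic rules transform the leaf into ∀v((a + a′)b). Multiplying out as in (1) gives

∀v((a + a′)(a + b)(a′ + b)(b + b)).

PN9 and the basic rules turn this into

∀v(a + a′) · (∀v a + b) · (∀v a′ + b) · (b + b).

Since Vᵢ is closed under ∨, this is a combination of leaves using both ∧ and ∨. The whole member of Vᵢ₋₁ has therefore become such a combination. With the leaves treated as atoms, its CNF is a conjunction of two members of Vᵢ₋₁, and its DNF is a disjunction of two such members. ∎

## 7. Complete and Decidable Subcalculi

This section shows that the conditions found so far are also necessary. The first tool is a polynomial interpretation, as used in termination proofs for rewriting systems.

**Theorem 7.1.** *Suppose that a derivation does not use ∧I and uses at most one of DIS1 and DIS2. If its first sentence has ℓ occurrences of literals, each of its sentences has at most 2^ℓ.*

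*Proof.* Suppose that DIS2 is not used. Define

w(L) = 2, w(A ∧ B) = w(A)·w(B), w(A ∨ B) = w(A) + w(B), w(QvA) = w(A).

The basic rules, all quantifier rules, DIS1 and its inverse preserve w. The inverses of ∧I and DIS2 do not increase it, since a² ≥ a and (a + b)(a + c) ≥ a + bc for numbers a, b, c ≥ 2. As w is monotone in the weights of subformulae, no step increases it. A formula with j occurrences of literals has weight between 2j and 2^j. The claim follows.

If DIS1 is not used, exchange sum and product in the definition of w. ∎

Over finitely many predicate letters, there are only finitely many sentences with a given number of literals, up to renaming. So under the conditions of Theorem 7.1, refutability is decidable by exhaustive search.

No rule introduces ∨ into a sentence without it. It is therefore decidable whether such a sentence can be refuted without ∧I and ∃M. Together with Theorem 5.1, this proves Theorem 1.2(2).

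*Proof of Theorem 1.3.* I begin with (3). If S contains neither ∧I nor both distributive laws, refutability is decidable by Theorem 7.1. If S contains ∧I, the calculus is complete, and hence undecidable by Church (1936).

Suppose that S contains DIS1 and DIS2. Given a prenex sentence φ, let Vₙ consist of the mixed copies of its matrix. Let Vᵢ₋₁ consist of the combinations of leaves that use both ∧ and ∨ outside the leaves. This family splits by Theorem 6.2, with leaves treated as atoms.

Working from the inside out, replace the matrix and each quantified subformula X of φ with X ∧ (X ∨ X). The result is equivalent to φ and belongs to V₀. By Theorem 4.3 and soundness, it is refutable iff φ is contradictory. This proves (3).

The sufficiency claims in (1) and (2) follow from section 4 and Theorems 5.1 and 6.3. For necessity, suppose that S does not contain ∧I.

*Both distributive laws are needed.* Otherwise refutability is decidable, whereas contradictoriness is undecidable even for sentences of the form φ ∨ φ.

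*PN9 is needed.* Consider the contradictory sentence

∃y∃y′∀x((Fxy ∨ Fxy) ∧ ¬Fy′x).

Every literal contains x. Without PN9, the only possible steps before ∀E are renamings, exchange of the two existential quantifiers and equivalence transformations of the matrix. ∀E replaces x with y, y′ or y₀. In all three cases the matrix is consistent, so the resulting sentence is satisfiable and cannot be refuted.

*∃M is needed in (1), and ∃M or PN10 is needed in (2).* Consider the contradictory sentence

∀x∃y(∀z Fyxz ∧ ∀u ¬Fuyy)

from Lampert (2017), section 8. For (2), replace one literal L with L ∨ L. Suppose that ∃M is absent, and in case (2) that PN10 is absent as well. In case (1), PN10 never applies.

Take the domain {a, b}, and let F hold iff its second argument is a. Until ∀x is eliminated, every derived sentence has the form ∃ȳ∀x∃yB, where ȳ may be empty, with two properties:

- every literal of B contains y;
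- B is true when y denotes b and its other free variables denote a.

Indeed, the first property prevents ∃y from moving, and thereby prevents ∀x from moving. Steps within B preserve both properties. Finally, ∀E can replace x only with a variable of ȳ or with a new variable. The result is true in the given structure. Hence there is no refutation. ∎

One might suspect that DIS2 alone is responsible for undecidability, since it places two occurrences of A in different conjuncts. However, undecidability persists if DIS2 is replaced with the following rule from deep inference, which copies nothing; cf. Brünnler (2006):

AB + CD ⊢ (A + C)(B + D)  (medial).

The proof rests on the familiar observation that PN9 does not respect the counting of resources.

**Theorem 7.2.** *Refutability by the basic rules, DIS1, PN9 and medial is undecidable.*

*Proof.* Let Z be a predicate letter not in φ. Put

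T = ∀u(Zu + ¬Zu), W = ∃vZv · ∃w¬Zw.

A satisfiable sentence without identity has a model with at least two elements. Thus TTWφ is contradictory only if φ is.

Conversely, let φ be contradictory and prenex. For any B in which u is not free, put X = TWB. From TTWB, which is TX, one derives successively

∀u(Zu · X + X · ¬Zu), ∀u((Zu + X)(X + ¬Zu)), (∀uZu + X)(X + ∀u¬Zu).

Multiplying out gives four disjuncts. One is XX, which contains TTW and two occurrences of B. Each of the other three becomes truth-functionally inconsistent after prenexing and ∀E. In the two containing X, instantiate u with the appropriate witness from W. In the remaining one, instantiate both variables with y₀.

Now follow the proof of Theorem 4.3 for Vᵢ = {φᵢ}, carrying TTW along and using this derivation in place of ∧I. Each time, distribute the rest of the branch over the four disjuncts. Continue with XX, and close the other three as described. This refutes TTWφ. ∎

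## 8. Counting Phases

Theorem 7.1 suggests a quantity to count in place of ∧I. This section determines its strength. All rules of section 2, including ∃M, are admitted.

**Definition 8.1.** A derivation has *at most k phases* if it can be divided into k consecutive parts none of which uses both DIS1 and DIS2. Rₖ is the set of sentences having a refutation without ∧I and with at most k phases.

Put exp₀(m) = m and expₖ₊₁(m) = 2^(expₖ(m)).

**Theorem 8.2.** *Let Q₁v₁ … Qₙvₙ M have an instance list with at most N lines, and let M₁, …, M_N be copies of M. Then Q₁v₁ … Qₙvₙ(M₁ ∧ … ∧ M_N) can be refuted by the basic rules, PN9 and ∃M.*

*Proof.* A conjunction of copies is a copy, so assume that the list has exactly N lines. Follow the proof of Theorem 4.3 with single leaves whose matrices are conjunctions of copies. When the representative of a line is created, give it as many copies as the line has descendants, itself included. To create a child, split off its share by PN9 and ∃M. At least one copy always remains with the parent. ∎

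**Theorem 8.3.**

1. *If a prenex sentence has an instance list with at most expₖ(2) lines, then it belongs to Rₖ₊₁₁.*
2. *For each k ≥ 1, Rₖ belongs to k-EXPSPACE and is k-NEXPTIME-hard under polynomial-time reductions.*
3. *There is no computable function f such that every contradictory sentence φ has a refutation with at most f(φ) applications of ∧I and at most f(φ) phases.*

*Proof.* Let m ≥ 2. A sum of m products, each with at least two factors, multiplies out in one phase into a product of at least 2^m sums, each with at least two summands. The dual holds as well. Thus j alternating phases turn m into at least expⱼ(m). If the original parts are copies of M, so are all sums and products formed from them.

(1) For sentences without ∨, use Theorem 5.1. Otherwise, Algorithm 6.1 turns M into M₁M₂ in five phases. Its dual turns M₁ into M₃ + M₄ in five more. The last of these uses DIS1 and can be continued to M₃M₂ + M₄M₂.

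Add k or k + 1 phases, whichever is odd. The matrix is now a conjunction of at least expₖ(2) copies of M, and Theorem 8.2 applies.

(2) By Theorem 7.1, a derivation with k phases and without ∧I that starts with ℓ literals never has more than expₖ(ℓ). Guessing it sentence by sentence takes k-fold exponential space. Savitch's theorem gives the upper bound.

For hardness, take a language in k-NEXPTIME. It is accepted in k-fold exponential time by a nondeterministic machine with two stacks, whose instructions push or pop one letter. Let w₁ … wₙ be the initial content of the first stack, and let a range over the stack alphabet. Form the sentence

∃z₀ … ∃zₙ ∀x (∃yₐ)ₐ ∀u∀u′∀v M,

where M is the conjunction of the following:

- Pₐxyₐ for each a, and P_{wᵢ}zᵢ₋₁zᵢ for each i;
- H_start zₙz₀ and ¬H_accept uv;
- ¬H_q uv ∨ ¬Pₐuu′ ∨ H_{q′}u′v for each instruction that passes from q to q′ and pushes a onto the first stack;
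- the same with Pₐu′u in place of Pₐuu′ for each instruction that pops a;
- the corresponding clauses for the second stack, with the arguments of H exchanged.

If the input is not accepted, the sentence is true in the domain of words. Here Pₐ expresses pushing a, and H_q holds of the stack contents reachable in state q.

If the input is accepted in r steps, there is an instance list with O(r + n) lines. Follow the run, naming stack contents by variables. A push obtains a new name by instantiating x. A pop returns to the name from which the present one arose. Each step needs a bounded number of lines.

Choose m ≥ 2, polynomial in n, so that expₖ(m) bounds the length of such a list. Replace M with m(M²) if k is odd, and with (2M)^m if k is even. The new sentence is equivalent to the old one and has polynomial size. In k phases, its matrix becomes a conjunction of at least expₖ(m) copies of M. By Theorem 8.2 and soundness, it belongs to Rₖ iff the input is accepted.

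(3) An application of ∧I at most doubles the number of literals. Divide a refutation at its changes of phase and its applications of ∧I, and apply Theorem 7.1 to each part. A function f would then give a computable bound on the size of all sentences in some refutation. Exhaustive search would decide contradictoriness, contrary to Church's theorem. ∎

## 9. Outlook

The minimal number of applications of ∧I in the NNF-calculus is always 0 or 1. A search for decision procedures within the calculus must therefore also restrict the use of the distributive laws. By Theorem 8.3(1), a fixed number of phases already covers instance lists of considerable length, and each further phase adds an exponential. It remains to determine the least number of phases for particular decidable fragments, and the exact complexity of Rₖ between the bounds of Theorem 8.3(2).

Theorem 7.2 also shows that the decidable subcalculi are sensitive to additional rules, even rules that copy nothing. I do not know whether refutability remains decidable when A ⊣⊢ A ∨ A is added to DIS1 and the quantifier rules. In that calculus the number of disjuncts is unbounded while their length stays bounded, so the argument of Theorem 7.1 does not apply.

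## References

Brünnler, K. 2006: "Locality for Classical Logic", *Notre Dame Journal of Formal Logic* 47, 557–580.

Church, A. 1936: "A Note on the Entscheidungsproblem", *Journal of Symbolic Logic* 1, 40–41.

Craig, W. 1957: "Linear Reasoning. A New Form of the Herbrand-Gentzen Theorem", *Journal of Symbolic Logic* 22, 250–268.

Grishin, V. N. 1982: "Predicate and Set-Theoretic Calculi Based on Logic without Contractions", *Mathematics of the USSR-Izvestiya* 18, 41–59.

Herbrand, J. 1930: *Recherches sur la théorie de la démonstration*, thesis, University of Paris.

Huntington, E. V. 1904: "Sets of Independent Postulates for the Algebra of Logic", *Transactions of the American Mathematical Society* 5, 288–309.

Ketonen, J. & Weyhrauch, R. 1984: "A Decidable Fragment of Predicate Calculus", *Theoretical Computer Science* 32, 297–307.

Lampert, T. 2017: "A Decision Procedure for Herbrand Formulae without Skolemization", arXiv:1709.00191.

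Płonka, J. 1967: "On Distributive Quasi-Lattices", *Fundamenta Mathematicae* 60, 191–200.

Quine, W. V. O. 1982: *Methods of Logic*, fourth edition, Harvard University Press, Cambridge, MA.
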